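# Coding without Syntax

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative learner sees only its previous conjecture and the next input element, but it can store data in the syntax of that conjecture. Jain, Moelius & Zilles proposed several models meant to suppress such coding. In one, the hypothesis space is 1-1. In another, the learner is *extensional*. In a third, the learner is an *enumeration operator* acting on languages, so that no syntax is available. We determine which oracles convert learners of the last two kinds into learners of the first kind.

We construct a uniformly decidable class that an enumeration operator identifies, and that an iterative learner with oracle $A$ can identify iff $A$ computes $\mathbf{0}''$. The lower bound also holds against bounded example memory. It is optimal, since $\mathbf{0}''$ converts every enumeration operator learner into a learner with a 1-1 hypothesis space. For extensional learners, the conversion requires exactly $\mathbf{0}'$ on uniformly decidable classes, while no single oracle suffices for all classes.

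We also show that enumeration operators can simulate extensional learners on every uniformly decidable class of infinite languages, provided that some enumeration operator maps each of these languages to its complement. None of these three conditions on the class can be dropped.

## 1. Introduction

In Gold's model [Gol67], a learner reads a listing of an unknown language $L\subseteq\mathbb N$ and must converge to a hypothesis for $L$. An *iterative* learner (**It**, due to Wiehagen [Wie76]) computes each hypothesis from the preceding one and the current input element. Its hypothesis is therefore also its memory. By choosing among several hypotheses for one language, it can record facts about its input.

Jain, Moelius & Zilles [JMZ13] (see also [MZ10]) studied what remains learnable when this device is restricted. Three of their models concern us.

- In *injective* iterative learning (**InjIt**), no language has two hypotheses.
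- In *extensional* iterative learning (**ExtIt**), a language may have many hypotheses. However, on input from the class to be learned, the next conjectured language must depend only on the current conjectured language and the input element.
- In iterative learning *by enumeration operator* (**EOIt**), there are no hypotheses. The learner transforms an enumeration of its current language into an enumeration of its next one.

They proved, among other things, that

$$\mathbf{EOIt}\not\subseteq\mathbf{It},\qquad \mathbf{ExtIt}\not\subseteq\mathbf{InjIt},\qquad \mathbf{InjIt}\not\subseteq\mathbf{EOIt}$$

[JMZ13, Proposition 20, Theorem 16, and Theorem 24, respectively]. We ask how far these three separations can be strengthened. For the first two, we measure strength by the oracles that undo the separation, as is customary in the study of inference degrees [JS93, KS96]. Let $K$ be the halting problem, and let $K'$ be its jump.

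The witness given for the first separation is $\{K\cup\{x\}\mid x\in\mathbb N\}$. This class is not identifiable even in Gold's model, and it becomes iteratively identifiable with oracle $K$. It thus leaves open whether an enumeration operator has any advantage in what it can *remember*.

Our first main result shows that it does. There is a uniformly decidable class in **EOIt**, identifiable in Gold's model, for which an iterative learner needs an oracle computing $K'$ (Theorem 4). This remains true if the learner may use arbitrary redundancy and may store a bounded number of examples. The operator keeps a record of its input inside the set that it conjectures. No stronger bound is possible, because $K'$ converts every **EOIt**-learner into an **InjIt**-learner.

Our second main result settles the corresponding question for extensional learners (Theorem 6). Figure 1 gives both answers.

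| Classes in | Uniformly decidable classes | Arbitrary classes |
|---|---|---|
| **EOIt** | iff $K'\le_T A$ | iff $K'\le_T A$ |
| **ExtIt** | iff $K\le_T A$ | for no $A$ |

*Figure 1: When all classes of the given kind are **InjIt**-identifiable with oracle $A$. The first row also holds with **It** in place of **InjIt**.*

Jain, Moelius & Zilles explain the third separation in terms of *negative information*. A hypothesis may reveal which numbers lie outside its language, whereas an enumeration does not. We test this explanation on *self-complementing* classes, meaning those for which one enumeration operator maps each member to its complement. Classes of graphs of total functions are examples.

Our third main result is that every uniformly decidable, self-complementing class of infinite languages in **ExtIt** belongs to **EOIt** (Theorem 9). The class of Theorem 4 has all three properties, so on such classes enumeration operators are strictly stronger than extensional learners. Each of the three properties is needed, even to simulate **InjIt**-learners (Theorem 10). Hence negative information accounts for the separation on uniformly decidable classes of infinite languages, but not in general.

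We know of no earlier oracle characterizations for **EOIt** or **ExtIt**. Lemma 8 builds on an idea from [JMZ13, Theorem 22], where a learner is led to one language along two routes. Theorem 10(a) uses the monotonicity argument of [JMZ13, Theorem 24]. Exploiting what a learner forgets after a locking sequence is standard (see, e.g., [LZ96]), as is keeping a class uniformly decidable by adding elements that name halting times. In related recent work, Kleinberg et al. [KMSV26] exhibit three languages that cannot be identified by a learner remembering only which of the three it last guessed. They also show that element-based generators can simulate memory by coding.

Section 2 fixes notation. Sections 3, 4, and 5 treat the three separations in the order above.

## 2. Preliminaries

We follow [Rog67] for computability theory. We write ce for *computably enumerable*. The numbering $(\varphi_e)_{e\in\mathbb N}$ is acceptable, $W_e$ is the domain of $\varphi_e$, and $W_{e,s}$ is the finite part of $W_e$ listed within $s$ steps. We fix a pairing function $\langle\cdot,\cdot\rangle$, and we write $\overline X=\mathbb N-X$ and $X\oplus Y=2X\cup(2Y+1)$. A numbering $(X_j)_{j\in\mathbb N}$ is *effective* if the relation $x\in X_j$ is ce, and *uniformly decidable* if this relation is decidable. A class is uniformly decidable if it is the range of such a numbering. There is a 1-1 effective numbering of all ce sets, called a *Friedberg numbering* [Fri58].

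A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. The first $n$ entries of a text $t$ form $t[n]$. The letters $\rho,\sigma,\tau$ denote finite sequences, $\lambda$ is the empty sequence, and $\cdot$ is concatenation. A finite set written within a concatenation stands for its elements in increasing order. $\mathrm{Seq}(L)$ consists of the finite sequences with content included in $L$, and $\mathrm{Seq}(\mathcal L)=\bigcup_{L\in\mathcal L}\mathrm{Seq}(L)$.

### 2.1. Enumeration Operators

A map $\Gamma$ on subsets of $\mathbb N$ is an *enumeration operator* if, for some ce set $H$ of pairs $(D,y)$ with $D$ finite,

$$\Gamma(X)=\{y\mid (\exists D\subseteq X)[(D,y)\in H]\}.$$

Operators with an additional argument $x\in\mathbb N\cup\{\#\}$ are defined in the same way, uniformly in $x$. Enumeration operators are closed under composition and are *monotone* with respect to inclusion. They are also *continuous*: each element of $\Gamma(X)$ belongs to $\Gamma(D)$ for some finite $D\subseteq X$.

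**Definition 1.** A class $\mathcal L$ is *self-complementing* if there is an enumeration operator $\Gamma$ with $\Gamma(L)=\overline L$ for every $L\in\mathcal L$.

### 2.2. Learning Models

For an update map $M$ and an initial value $p$, put $M_p^*(\lambda)=p$ and $M_p^*(\sigma\cdot x)=M(M_p^*(\sigma),x)$.

**Definition 2.** In (a)–(c), $M$ is partial computable, $p\in\mathbb N$, and $(X_j)_{j\in\mathbb N}$ is effective.

(a) [Wie76] The triple $(M,p,(X_j)_{j\in\mathbb N})$ **It**-*identifies* $\mathcal L$ if, on every text $t$ for every $L\in\mathcal L$, the values $M_p^*(t[n])$ are defined and converge to some $j$ with $X_j=L$.

(b) [JMZ13] It **InjIt**-*identifies* $\mathcal L$ if, in addition to (a), the numbering is 1-1.

(c) [JMZ13] It **ExtIt**-*identifies* $\mathcal L$ if, in addition to (a), whenever $\sigma\cdot x,\tau\cdot x\in\mathrm{Seq}(\mathcal L)$,
$$X_{M_p^*(\sigma)}=X_{M_p^*(\tau)}\ \Rightarrow\ X_{M_p^*(\sigma\cdot x)}=X_{M_p^*(\tau\cdot x)}.\tag{1}$$

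(d) [JMZ13] A pair $(\mathcal M,X)$, consisting of an enumeration operator and a ce set, **EOIt**-*identifies* $\mathcal L$ if, on every text $t$ for every $L\in\mathcal L$, we have $\mathcal M_X^*(t[n])=L$ for all large $n$.

(e) [LZ96] A learner with *bounded example memory* (**Bem**) is as in (a), except that it updates a *configuration* $(j,S)$. Here $j$ is a hypothesis and $S$ is a set of at most $k$ numbers, where $k$ is fixed for the learner. Initially $S=\emptyset$, and on input $x$ the new set must be included in $S\cup\{x\}$. Only the hypotheses need converge.

Each name also denotes the collection of classes identifiable in that model. We write $\mathbf{InjIt}[A]$, $\mathbf{It}[A]$, and $\mathbf{Bem}[A]$ when the update map may use oracle $A$. The hypothesis space remains effective. Clearly,

$$\mathbf{InjIt}\subseteq\mathbf{ExtIt}\subseteq\mathbf{It},\qquad \mathbf{InjIt}[A]\subseteq\mathbf{It}[A]\subseteq\mathbf{Bem}[A].$$

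We use two known results.

- Suppose that a learner, computable or not, converges to a correct hypothesis on every text for $L$. Then it has a *locking sequence* for $L$. This is a $\sigma\in\mathrm{Seq}(L)$ on which its hypothesis is correct, and on whose extensions in $\mathrm{Seq}(L)$ that hypothesis never changes [BB75].
- Suppose that a learner **It**-identifies $\mathcal L$ and, for each $L\in\mathcal L$, converges to the same hypothesis on all texts for $L$. Then $\mathcal L\in\mathbf{InjIt}$ [JMZ13, Theorem 15].

**Lemma 3.** If $(\mathcal M,X)$ **EOIt**-identifies $\mathcal L$, $L\in\mathcal L$, and $x\in L\cup\{\#\}$, then $\mathcal M(L,x)=L$.

**Proof.** Build a text for $L$ in rounds. In each round, extend the current sequence within $\mathrm{Seq}(L)$ until the output is $L$. Then append $x$, followed by the next entry of a fixed text for $L$. On the resulting text, the output is $\mathcal M(L,x)$ infinitely often. □ (**Lemma 3**)

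## 3. Enumeration Operators and the Second Jump

This section proves the first row of Figure 1. The construction provides infinitely many columns, and the operator records its input in all of them. Some columns are eventually filled up, which erases the record there. Whether any column escapes being filled is a $\Sigma_2$ question. The operator never has to answer it, but an iterative learner must do so before it can safely forget.

**Theorem 4.** There is a uniformly decidable, self-complementing class $\mathcal L$ of infinite languages satisfying (a) and (b).

(a) $\mathcal L\in\mathbf{EOIt}$, and $\mathcal L$ is identifiable by a computable learner in Gold's model.

(b) For each $A$, if $\mathcal L\in\mathbf{Bem}[A]$, then $K'\le_T A$.

**Proof.** Call $(e,s)$ *live* if $s$ is least with $W_{e,s}=W_e$, and *dead* otherwise. For each $e$, there is one live pair if $W_e$ is finite, and none if $W_e$ is infinite. The dead pairs form a ce set. Let $\theta(e,s)$ be the step at which $(e,s)$ appears in a fixed enumeration of that set. The partial function $\theta$ has a decidable graph.

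Identify $\mathbb N$, by a computable bijection, with the set of symbols

$$d(e,a),\qquad c(e,s,i),\qquad z(e,s,m),\qquad w(e,s,D,n),$$

where $D$ is a finite set and the other entries are numbers. Let $N_e$ consist of the symbols with first entry $e$. Write $d(e,D)=\{d(e,a)\mid a\in D\}$, and call $C_{e,s}=\{c(e,s,i)\mid i\in\mathbb N\}$ a *column*. The class $\mathcal L$ consists of all languages

$$
\begin{aligned}
U_e&=d(e,\mathbb N)\cup\bigcup_s C_{e,s},\\
V_{e,s,D}&=d(e,D)\cup\bigcup_{r\ne s}C_{e,r}\cup\{z(e,s,|D|)\}\cup\{w(e,s,D,n)\mid\theta(e,s)=n\},
\end{aligned}
$$

with $D$ finite. These languages are infinite and uniformly decidable.

To see that $\mathcal L$ is self-complementing, let $\Gamma(X)$ be the union of the following sets:

- $\overline{N_e}$, whenever $X$ meets $N_e$;
- the set of all symbols $z(e,s,\cdot)$ and $w(e,s,\cdot,\cdot)$, whenever $c(e,s,0)\in X$;
- $\overline{V_{e,s,D}}$, whenever $d(e,D)\cup\{z(e,s,|D|)\}\subseteq X$.

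For $X\in\mathcal L$, the first two clauses list only elements outside $X$. For $X=U_e$, they list all such elements. The condition in the third clause holds for exactly one member of $\mathcal L$, namely $V_{e,s,D}$. Thus $\Gamma$ is as required. For the same reason, a learner in Gold's model can read $e$ from the first input number, conjecture $U_e$, and switch to $V_{e,s,D}$ once its data satisfy the third condition.

**Claim 4.1.** $\mathcal L\in\mathbf{EOIt}$.

*Proof of Claim.* Let $X_0$ consist of all $d(e,a)$, all $c(e,s,0)$, and all elements of the columns $C_{e,s}$ with $(e,s)$ dead. This set is ce. Put $\mathcal M(X,\#)=X$. For an input in $N_e$, write $Y=X\cap N_e$ and put

$$
\begin{aligned}
\mathcal M(X,d(e,a))&=Y\cup\{d(e,a)\}\cup\{c(e,s,a+1)\mid c(e,s,0)\in Y\},\\
\mathcal M(X,c(e,r,i))&=Y\cup C_{e,r},\\
\mathcal M(X,z(e,s,m))&=\{z(e,s,m)\}\cup\bigcup_{r\ne s}C_{e,r}\cup\{d(e,a)\mid c(e,s,a+1)\in Y\}\\
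&\qquad\cup\{y\in Y\mid z(e,s,m)\in Y\},\\
\mathcal M(X,w(e,s,D,n))&=V_{e,s,D}.
\end{aligned}
$$

These rules define an enumeration operator. We check $(\mathcal M,X_0)$ on each kind of target.

CASE [the target is $U_e$]. From the first input number on, the outputs increase and lie between $X_0\cap N_e$ and $U_e$. If there is no live pair $(e,s)$, these two sets coincide. Otherwise they differ only within the live column. That column is filled as soon as one of its elements is read.

CASE [the target is $V_{e,s,D}$, with $(e,s)$ dead]. The text contains $w(e,s,D,\theta(e,s))$, on which the output becomes correct. Every input from the target leaves this output unchanged.

CASE [the target is $V_{e,s,D}$, with $(e,s)$ live]. At any time, let $D'$ be the set of $a$ such that $d(e,a)$ has been read. Until $z=z(e,s,|D|)$ is read, the output omits $z$, and its intersection with $C_{e,s}$ is

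$$\{c(e,s,0)\}\cup\{c(e,s,a+1)\mid a\in D'\}.$$

From the first occurrence of $z$ on, the output is therefore

$$d(e,D')\cup\bigcup_{r\ne s}C_{e,r}\cup\{z\}.$$

Eventually $D'=D$. □ (**Claim 4.1**)

For (b), fix an $A$-computable learner for $\mathcal L$ that stores at most $k$ examples. For $\sigma\in\mathrm{Seq}(U_e)$, let $D_\sigma=\{a\mid d(e,a)\text{ occurs in }\sigma\}$. A *collision for $e$* is a pair $\sigma,\tau\in\mathrm{Seq}(U_e)$ such that:

(i) $D_\sigma\ne D_\tau$ and $|D_\sigma|=|D_\tau|$;

(ii) the configurations after $\sigma$ and after $\tau$ are defined and equal;

(iii) $(e,s)$ is dead whenever an element of $C_{e,s}$ occurs in $\sigma$ or $\tau$.

**Claim 4.2.** There is a collision for $e$ iff $W_e$ is infinite.

*Proof of Claim.* Suppose that $W_e$ is infinite, so that (iii) is automatic. Let $\sigma_0$ be a locking sequence for $U_e$, and choose $n$ numbers outside $D_{\sigma_0}$. Consider the sequences $\sigma_0\cdot d(e,E)$, where $E$ consists of $k+1$ of these numbers. There are $\binom n{k+1}$ such sequences. They all yield the same hypothesis, and they yield at most $(|\sigma_0|+n+1)^k$ sets of stored examples. For large $n$, two of them form a collision.

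Now suppose that $(e,s)$ is live and that $\sigma,\tau$ is a collision. Let $t$ be a text for $\bigcup_{r\ne s}C_{e,r}\cup\{z(e,s,|D_\sigma|)\}$. By (i) and (iii), $\sigma\cdot t$ and $\tau\cdot t$ are texts for the distinct languages $V_{e,s,D_\sigma}$ and $V_{e,s,D_\tau}$. By (ii), the learner has the same limit on both, a contradiction. □ (**Claim 4.2**)

The existence of a collision is ce in $A$, and $\{e\mid W_e\text{ is infinite}\}$ is $\Pi_2$-complete. Hence every $\Pi_2$ set is ce in $A$. In particular, $\overline K$ is ce in $A$, so $K\le_T A$. It follows that every $\Sigma_2$ set is ce in $A$ as well. Thus $K'\le_T A$. □ (**Theorem 4**)

**Corollary 5.** For each $A$, the following are equivalent.

(a) $K'\le_T A$.

(b) $\mathbf{EOIt}\subseteq\mathbf{InjIt}[A]$.

(c) $\mathbf{EOIt}\subseteq\mathbf{It}[A]$.

(d) Every uniformly decidable class in **EOIt** belongs to $\mathbf{Bem}[A]$.

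**Proof.** The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate, and Theorem 4 gives (d)$\Rightarrow$(a). For (a)$\Rightarrow$(b), let $(\mathcal M,X)$ be an **EOIt**-learner, and let $(Z_j)_{j\in\mathbb N}$ be a Friedberg numbering. The set $\mathcal M(Z_j,x)$ is ce uniformly in $j$ and $x$, and $K'$ decides equality of ce sets. Hence $K'$ computes the unique index $M(j,x)$ of this set. Starting from the index of $X$, the learner $M$ conjectures the same languages as $\mathcal M$. Since the numbering is 1-1, its hypotheses converge whenever these languages do. □ (**Corollary 5**)

## 4. Extensional Learning and Oracles

This section proves the second row of Figure 1. Each individual class in **ExtIt** lies in $\mathbf{InjIt}[A]$ for *some* $A$. Indeed, by (1), an extensional learner induces a partial update map on the indices of a Friedberg numbering, and $A$ can be the graph of that map. The question is which oracles work for all classes at once.

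**Theorem 6.** For each $A$, (a) and (b) hold.

(a) Every uniformly decidable class in **ExtIt** belongs to $\mathbf{InjIt}[A]$ iff $K\le_T A$.

(b) $\mathbf{ExtIt}\not\subseteq\mathbf{InjIt}[A]$.

The upper bound uses Lemma 7, which is needed again in Section 5. The lower bounds use Lemma 8.

Lemma 7 says that a simulating learner may postpone its decisions, as long as it stores its input in the meantime. Let $(L_k)_{k\in\mathbb N}$ be a uniformly decidable numbering of $\mathcal L$. Introduce an extra index $\bot$, and put $L_\bot=\{a\mid a\notin L_a\}$. This set is decidable and is not in $\mathcal L$.

Let $E(v,\rho,k)$ be a relation, where $v\in\mathbb N\cup\{\bot\}$ and $k\in\mathbb N$. An *$E$-run* on a text is a sequence of states. Each state is either a number $v$ (*settled*) or a pair $(v,\rho)$ (*pending*). The run starts at $(\bot,\lambda)$ and treats each input $x$ as follows.

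- From $v$, it stays at $v$ if $x\in L_v\cup\{\#\}$. Otherwise it moves to $(v,x)$.
- From $(v,\rho)$, it either moves to $(v,\rho\cdot x)$ or takes an available *exit* $(\rho_0,k)$ and moves to $k$. This exit is *available* if $E(v,\rho_0,k)$ holds and $\rho\cdot x=\rho_0\cdot\rho_1$ for some $\rho_1\in\mathrm{Seq}(L_k)$.

A run is *unfair* if, from some point on, it is always pending and one fixed exit is always available. Otherwise it is *fair*.

**Lemma 7.** If $\mathcal L\in\mathbf{ExtIt}$ is numbered as above, then there is a $\Sigma_2$ relation $E$ satisfying (a) and (b).

(a) $E(v,\rho,k)$ depends on $v$ and $k$ only through $L_v$ and $L_k$.

(b) Every fair $E$-run on a text for $L\in\mathcal L$ eventually stays at some $k$ with $L_k=L$.

**Proof.** Let $(M,p,(X_j)_{j\in\mathbb N})$ **ExtIt**-identify $\mathcal L$. Note that $M_p^*$ is defined throughout $\mathrm{Seq}(\mathcal L)$. By induction, (1) also holds with a finite sequence in place of $x$. Let $\triangleright$ be the least relation between sequences and numbers closed under the following rules.

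(R1) If $\sigma\in\mathrm{Seq}(L_k)-\{\lambda\}$, and $M_p^*(\sigma\cdot x)=M_p^*(\sigma)$ both for the last entry $x$ of $\sigma$ and for every $x\in L_k-\mathrm{content}(\sigma)$, then $\sigma\triangleright k$.

(R2) If $\sigma\triangleright k$, $\rho\in\mathrm{Seq}(L_k)$, and $\sigma\cdot\rho\in\mathrm{Seq}(\mathcal L)$, then $\sigma\cdot\rho\triangleright k$.

(R3) If $\sigma\triangleright v$, $\tau\triangleright v$, $\sigma\cdot\rho\triangleright k$, and $\tau\cdot\rho\in\mathrm{Seq}(\mathcal L)$, then $\tau\cdot\rho\triangleright k$.

The premise of (R1) is $\Pi_1$, since its computations all halt when $\sigma\in\mathrm{Seq}(L_k)$. Also, $\mathrm{Seq}(\mathcal L)$ is ce. Hence $\triangleright$ is ce in $K$. By induction on derivations, $\sigma\triangleright k$ depends on $k$ only through $L_k$.

**Claim 7.1.** If $\sigma\triangleright k$, then $\sigma\in\mathrm{Seq}(\mathcal L)$ and $X_{M_p^*(\sigma)}=L_k$.

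*Proof of Claim.* We use induction on derivations. In (R1), the entries $x$ mentioned there suffice to extend $\sigma$ to a text for $L_k$. The learner converges on that text to $M_p^*(\sigma)$. For (R2), apply (1) to $\sigma$ and a locking sequence for $L_k$, each followed by $\rho$. For (R3), apply (1) to $\sigma$ and $\tau$, each followed by $\rho$. □ (**Claim 7.1**)

Let $\sigma\triangleright\bot$ mean that $\sigma=\lambda$, and define

$$E(v,\rho,k)\ \Leftrightarrow\ (\exists\sigma)[\sigma\triangleright v\ \wedge\ \sigma\cdot\rho\triangleright k].$$

This relation is $\Sigma_2$ and satisfies (a).

Consider an $E$-run on a text $t$ for $L_\ell$. It has the following invariant. If its state after $n$ inputs is $v$, then $t[n]\triangleright v$. If that state is $(v,\rho)$, then $t[n]=\tau\cdot\rho$ with $\tau\triangleright v$. Staying at a settled state preserves the invariant by (R2), and moving to a pending state preserves it trivially. When an exit $(\rho_0,k)$ is taken, we get $\tau\cdot\rho_0\triangleright k$ from (R3), or directly if $v=\bot$. We then apply (R2).

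Since $M_p^*$ converges on $t$, there is an $n_0$ such that (R1) gives $t[n]\triangleright\ell$ for all $n\ge n_0$. If the run is settled at $v$ at some time $n\ge n_0$, then $L_v=L_\ell$ by Claim 7.1, and the run stays at $v$. Otherwise the run is eventually always pending, with fixed $v$ and $\tau$. Choose $\rho_0$ such that $\tau\cdot\rho_0=t[n]$ for some $n\ge n_0$. The exit $(\rho_0,\ell)$ is available at all later steps, so the run is unfair. □ (**Lemma 7**)

For the lower bounds, regard $p_i,q_i,y_n,z_n,w_{n,s},g_j$ as distinct numbers under a computable coding. Put $P=\{p_i\mid i\in\mathbb N\}$ and $Q=\{q_i\mid i\in\mathbb N\}$. For $n=\langle m,e\rangle$, put

$$
\begin{aligned}
C_n&=\{p_0,\dots,p_m,q_0,\dots,q_m,y_n\},\\
T_n^0&=(C_n-\{p_m\})\cup\{z_n\},\\
T_n^1&=(C_n-\{q_m\})\cup\{z_n\}.
\end{aligned}
$$

Let $B_0,B_1\subseteq\mathbb N$ be such that $V=B_0\cap B_1$ is ce, and fix an enumeration of $V$. Let $\widehat C_n=C_n\cup\{w_{n,s}\mid n\text{ enters }V\text{ at step }s\}$, and define

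$$\mathcal E(B_0,B_1)=\{P,Q\}\cup\{\widehat C_n\mid n\in\mathbb N\}\cup\{T_n^b\mid b\in\{0,1\},\ n\in B_b\}.$$

**Lemma 8.** If $B_0\cap B_1$ is ce, then $\mathcal E(B_0,B_1)\in\mathbf{ExtIt}$.

**Proof.** Write $\mathcal E$ for the class. The hypotheses are codes of pairs $(R,D)$, where $R\in\{\emptyset,P,Q\}$ and $D$ is finite. The learner starts at $(\emptyset,\emptyset)$ and ignores $\#$. On the first input from $P\cup Q$, it permanently sets $R$ to whichever of $P,Q$ contains that input. After any such update, it adds the input number to $D$ unless that number lies in $R$. On a text for $L\in\mathcal E$, it thus converges to $(R,L-R)$ for some $R\in\{P,Q\}$ that meets $L$.

For $R\in\{P,Q\}$, the hypothesis $j$ coding $(R,D)$ denotes

- $R$, if $D=\emptyset$;
- $T_n^b$, if $D=T_n^b-R$;
- $C_n\cup\{w_{n,s}\}$, if $D=(C_n-R)\cup\{w_{n,s}\}$;
- $C_n\cup\{g_j\mid n\in V\}$, if $D=C_n-R$.

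Every remaining hypothesis $j$ denotes $\{g_j\}$. The cases are disjoint, the numbering is effective, and the learner **It**-identifies $\mathcal E$.

To verify (1), suppose that $\sigma\cdot x,\tau\cdot x\in\mathrm{Seq}(\mathcal E)$, and that $\sigma$ and $\tau$ yield different hypotheses for the same set $Y$. After exchanging $\sigma$ and $\tau$ if necessary, these hypotheses are $(P,Y-P)$ and $(Q,Y-Q)$, respectively. In particular, $\sigma$ contains all of $Y-P$, and $\tau$ contains all of $Y-Q$. It suffices to show that $x\in Y\cup\{\#\}$, for then neither hypothesis changes. There are three possibilities.

CASE [$Y=C_n\cup\{w_{n,s}\}$]. No member of $\mathcal E$ other than $Y$ contains $w_{n,s}$.

CASE [$Y=T_n^b$]. If $b=0$, then $\sigma$ contains $q_m$ and $z_n$. If $b=1$, then $\tau$ contains $p_m$ and $z_n$. No member other than $Y$ contains the pair in question.

CASE [$Y=C_n$ and $n\notin V$]. Both sequences contain $y_n$, so the only possibility outside $Y\cup\{\#\}$ is $x=z_n$. Then $\sigma\cdot x\in\mathrm{Seq}(\mathcal E)$ forces $n\in B_0$, and $\tau\cdot x\in\mathrm{Seq}(\mathcal E)$ forces $n\in B_1$. This contradicts $n\notin V$. □ (**Lemma 8**)

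**Proof of Theorem 6.** We begin with the upper bound. Let $(L_k)_{k\in\mathbb N}$ and $E$ be as in Lemma 7. The sets

$$G_n=\{2k\mid 2k\notin L_k\}\cup\{2n+1\}$$

are uniformly decidable, pairwise distinct, and outside $\mathcal L$. In the list $L_0,G_0,L_1,G_1,\dots$, the positions of first occurrences form an infinite ce set. Enumerating these positions gives a 1-1 uniformly decidable hypothesis space. With oracle $K$, one can translate between its indices and positions in the list.

Represent a settled state $v$ by $L_v$, using only least indices $v$. Represent a pending state by $G_n$, where $n$ codes that state. In state $(v,\rho)$, the learner enumerates $E$ for $|\rho|$ steps using $K$. It takes an exit $(\rho_0,k)$ if it finds one that is available and has $k$ least for $L_k$. By Lemma 7(a), the resulting runs are fair. By Lemma 7(b), $\mathcal L\in\mathbf{InjIt}[K]$.

For the lower bounds, consider any iterative learner, computable or not, that identifies some $\mathcal E(B_0,B_1)$ with a 1-1 hypothesis space. Choose locking sequences $\sigma$ for $P$ and $\tau$ for $Q$, and let $m_0$ exceed all subscripts occurring in them. These choices depend only on the learner and its hypothesis space. For $n=\langle m,e\rangle$ with $m\ge m_0$, put

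$$\sigma_n=\sigma\cdot q_0\cdots q_m\cdot y_n,\qquad \tau_n=\tau\cdot p_0\cdots p_m\cdot y_n.$$

Say that $n$ *merges at $i$* if the hypotheses on $\sigma_n\cdot\#^i$ and $\tau_n\cdot\#^i$ are defined and equal.

**Claim 6.1.** Let $n=\langle m,e\rangle$ with $m\ge m_0$.

(i) If $n$ merges at $i$ and $n\in B_b$, then the learner converges on $\sigma_n\cdot\#^i\cdot z_n\cdot\#^\infty$ to a hypothesis for $T_n^b$.

(ii) The number $n$ merges at some $i$ iff $n\notin V$.

*Proof of Claim.* Inserting elements of $P$ directly after $\sigma$, or elements of $Q$ directly after $\tau$, does not affect later hypotheses.

For (i) with $b=0$, inserting $p_0,\dots,p_{m-1}$ turns the stated text into a text for $T_n^0$. For $b=1$, the symmetric argument applies to $\tau_n\cdot\#^i\cdot z_n\cdot\#^\infty$. The two limits agree because $n$ merges at $i$.

By (i), no $n\in V$ merges. If $n\notin V$, then $C_n$ is in the class, and insertions turn both $\sigma_n\cdot\#^\infty$ and $\tau_n\cdot\#^\infty$ into texts for $C_n$. On both, the learner converges to the unique hypothesis for $C_n$. □ (**Claim 6.1**)

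To finish (a), take $B_0=B_1=\{\langle m,e\rangle\mid e\in K\}$. The class is uniformly decidable: the sets $\widehat C_n$ are uniformly decidable, and the sets $T_n^b$ can be listed along an enumeration of $V$. The class lies in **ExtIt** by Lemma 8. By Claim 6.1(ii), $e\notin K$ iff $\langle m_0,e\rangle$ merges at some $i$. If the learner is $A$-computable, then $\overline K$ is ce in $A$, so $K\le_T A$.

For (b), associate with each $S\subseteq\mathbb N$ the sets $B_0=\{\langle m,e\rangle\mid m\in S\}$ and $B_1=\overline{B_0}$. All the resulting classes lie in **ExtIt** by Lemma 8. By Claim 6.1, a successful learner and its 1-1 hypothesis space determine $S$ from $m_0$ onward. They therefore succeed for only finitely many $S$. There are countably many $A$-computable learners with effective hypothesis spaces, and uncountably many $S$. □ (**Theorem 6**)

## 5. Enumeration Operators and Negative Information

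This section shows when negative information lets an enumeration operator simulate an extensional learner. In part (a) of the next theorem, the class supplies that information. In part (b), the operator carries it in its output.

**Theorem 9.** Let $\mathcal L\in\mathbf{ExtIt}$ be uniformly decidable.

(a) If $\mathcal L$ is self-complementing and all its members are infinite, then $\mathcal L\in\mathbf{EOIt}$.

(b) Without further assumptions, there are an enumeration operator $\mathcal M$ and a ce set $X$ such that, on every text $t$ for every $L\in\mathcal L$, we have $\mathcal M_X^*(t[n])=L\oplus\overline L$ for all large $n$.

The operator will carry out a fair run in the sense of Lemma 7. While pending, it outputs a coded copy of its last settled language, together with the input received since. It repeatedly guesses an index for that language and an exit, and it starts enumerating the corresponding conjecture while checking the guess. A wrong guess leaves finitely many unwanted elements in the output. The operator cannot withdraw them. We arrange instead that they disappear within a known number of steps, and the operator waits that long before guessing again.

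**Proof of Theorem 9.** If $\mathcal L$ has one member, a constant operator suffices. So assume that it has at least two. Let $(L_k)_{k\in\mathbb N}$, $L_\bot$, and $E$ be as in Lemma 7. Choose a decidable relation $G$ with

$$E(v,\rho,k)\ \Leftrightarrow\ (\exists w)(\forall i)\,G(v,\rho,k,w,i).\tag{2}$$

Put $S_k=L_k$ for (a), and $S_k=L_k\oplus\overline{L_k}$ for (b). In both cases, the sets $S_k$ are infinite and uniformly decidable, and there are enumeration operators with

$$\Gamma^+(S_k)=L_k,\qquad \Gamma^-(S_k)=\overline{L_k}\qquad(k\in\mathbb N).$$

*Storage.* Some number $a$ belongs to one member of $\mathcal L$ but not to another. By continuity and monotonicity, there is a finite $F$ with $a\in\Gamma^+(F)\cap\Gamma^-(F)$. Hence

$$F\not\subseteq S_k\quad\text{for every }k.\tag{3}$$

Compute numbers $b_0<b_1<\cdots$ outside $F$ such that each of $S_0,\dots,S_n$ has an element strictly between $b_n$ and $b_{n+1}$. With $B=\{b_n\mid n\in\mathbb N\}$,

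$$S_k-(B\cup F)\text{ is infinite for every }k.\tag{4}$$

We use *tokens* $\mathrm{in}(a)$, $\mathrm{out}(a)$, and $\mathrm{ctl}(\rho,c,m)$, identified computably with the natural numbers. In a control token, $\rho$ is the stored input, $c$ counts guesses, and $m$ is a waiting time. For a set $T$ of tokens, let $T^\circ$ consist of its in- and out-tokens. Define

$$
\begin{aligned}
\mathrm{Code}(T)&=F\cup\{b_{\langle n,i\rangle}\mid n\in T,\ i\in\mathbb N\},\\
\mathrm{Read}_y(X)&=\{n\mid F\subseteq X\ \wedge\ (\exists i)[b_{\langle n,i\rangle}\in X\ \wedge\ b_{\langle n,i\rangle}>y]\}.
\end{aligned}
$$

For $v\in\mathbb N\cup\{\bot\}$, put

$$T(v,\rho,c,m)=\{\mathrm{in}(a)\mid a\in L_v\}\cup\{\mathrm{out}(a)\mid a\notin L_v\}\cup\{\mathrm{ctl}(\rho,c,m)\}.$$

*Settled states.* Let $\Omega(X,x)$ be the union of those of the following two sets whose condition holds:

- $X$, if $x=\#$ or $x\in\Gamma^+(X)$;
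- $\mathrm{Code}\big(\{\mathrm{in}(a)\mid a\in\Gamma^+(X)\}\cup\{\mathrm{out}(a)\mid a\in\Gamma^-(X)\}\cup\{\mathrm{ctl}(x,0,0)\}\big)$, if $x\in\Gamma^-(X)$.

*Pending states.* A *guess* is a quadruple $(u,\rho_0,k,w)$, where $u\in\mathbb N\cup\{\bot\}$. Fix a computable list in which every guess occurs infinitely often.

Given $\rho$, $c$, and $x$, let $(u,\rho_0,k,w)$ be the $c$th guess. Call $i$ *acceptable* if $G(u,\rho_0,k,w,i)$ holds and $\rho\cdot x=\rho_0\cdot\rho_1$ for some $\rho_1\in\mathrm{Seq}(L_k)$. This is decidable. Of the tokens $\mathrm{in}(i)$ and $\mathrm{out}(i)$, one agrees with $L_u$ and the other disagrees. Say that

- $T$ *passes at $i$* if $i$ is acceptable and $T$ contains the agreeing token;
- $T$ *fails at $i$* if $i$ is not acceptable or $T$ contains the disagreeing token.

Both conditions use only positive information about $T$.

Let $\Phi(T,x)$ be the union of the following contributions, taken over all $\mathrm{ctl}(\rho,c,m)\in T$. If $m>0$, the contribution is

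$$\mathrm{Code}(T^\circ\cup\{\mathrm{ctl}(\rho\cdot x,c,m-1)\}).$$

If $m=0$, then, using the $c$th guess, the contribution consists of

- each $y\in S_k$ such that $T$ passes at all $i\le y$; and
- all of $\mathrm{Code}(T^\circ\cup\{\mathrm{ctl}(\rho\cdot x,c+1,i)\})$, for each $i$ such that $T$ fails at $i$ and passes at all smaller numbers.

*The learner.* Define

$$
\begin{aligned}
\mathcal M(X,x)={}&\{y\mid y\in\Phi(\mathrm{Read}_y(X),x)\}\\
&\cup\{y\in\Omega(X,x)\mid(\exists y'>y)[y'\in X-(B\cup F)]\}.
\end{aligned}\tag{5}
$$

Each output element is produced effectively from finitely much positive information about $X$. Thus $\mathcal M$ is an enumeration operator. Its initial set is the ce set $\mathrm{Code}(T(\bot,\lambda,0,0))$.

Say that $X$ has *type* $(v,\rho,c,m)$ if

$$X=\mathrm{Code}(T(v,\rho,c,m))\cup J\quad\text{for some }J\subseteq\{y\mid y<m\}.$$

**Claim 9.1.** Let $v\in\mathbb N$. If $x\in L_v\cup\{\#\}$, then $\mathcal M(S_v,x)=S_v$. Otherwise $\mathcal M(S_v,x)$ has type $(v,x,0,0)$.

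*Proof of Claim.* By (3), $\mathrm{Read}_y(S_v)=\emptyset$ for all $y$. Since $\Phi(\emptyset,x)=\emptyset$, the first set in (5) is empty. By (4), the second set is $\Omega(S_v,x)$, which is as stated. □ (**Claim 9.1**)

**Claim 9.2.** If $X$ has type $(v,\rho,c,m)$ with $m>0$, then $\mathcal M(X,x)$ has type $(v,\rho\cdot x,c,m-1)$.

*Proof of Claim.* Write $T=T(v,\rho,c,m)$ and $X=\mathrm{Code}(T)\cup J$. We have

$$\Phi(T,x)=\mathrm{Code}(T(v,\rho\cdot x,c,m-1)).$$

Every token of $T$ has arbitrarily large representatives in $X$. Hence $T\subseteq\mathrm{Read}_y(X)$ for all $y$, and monotonicity gives $\Phi(T,x)\subseteq\mathcal M(X,x)$.

Now let $y\ge m-1$. No element of $J$ exceeds $y$. Therefore $\mathrm{Read}_y(X)=T$, and $y$ is not in the second set in (5). So $\mathcal M(X,x)$ and $\Phi(T,x)$ can differ only below $m-1$. □ (**Claim 9.2**)

**Claim 9.3.** Let $X$ have type $(v,\rho,c,0)$, and let $(u,\rho_0,k,w)$ be the $c$th guess. If $L_u=L_v$ and every $i$ is acceptable, then $\mathcal M(X,x)=S_k$. Otherwise $\mathcal M(X,x)$ has type $(v,\rho\cdot x,c+1,i)$ for some $i$.

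*Proof of Claim.* Here $X=\mathrm{Code}(T)$ for $T=T(v,\rho,c,0)$, so (5) gives $\mathcal M(X,x)=\Phi(T,x)$. At each $i$, this $T$ either passes or fails, but not both. It passes everywhere exactly under the stated condition, and then the output is $S_k$. Otherwise, let $i$ be the first failure. The output is

$$\mathrm{Code}(T(v,\rho\cdot x,c+1,i))\cup\{y\in S_k\mid y<i\}.$$

□ (**Claim 9.3**)

Fix a text for $L\in\mathcal L$. By the three claims, the outputs trace a sequence of states: $S_v$ represents $v$, and a set of type $(v,\rho,c,m)$ represents $(v,\rho)$. When the first alternative of Claim 9.3 occurs, (2) gives $E(u,\rho_0,k)$, and Lemma 7(a) then gives $E(v,\rho_0,k)$. Thus $(\rho_0,k)$ is an available exit, and the sequence of states is an $E$-run.

Suppose that this run were unfair. It would eventually remain pending with a fixed $v$, while some exit $(\rho_0,k)$ remained available. Choose $w$ witnessing $E(v,\rho_0,k)$ in (2). Every waiting period ends by Claim 9.2, so the learner tries one guess after another indefinitely. In particular, it tries $(v,\rho_0,k,w)$ at arbitrarily late steps. By Claim 9.3, such a trial makes it settle, a contradiction.

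The run is therefore fair. By Lemma 7(b), the output is eventually always $S_k$ for some $k$ with $L_k=L$. □ (**Theorem 9**)

An effective numbering of a self-complementing class is automatically uniformly decidable. Theorem 9(a) therefore applies, for example, to every class in **ExtIt** that consists of graphs of total functions and has an effective numbering. The next theorem shows that no two of the three conditions on the class suffice.

**Theorem 10.** $\mathbf{InjIt}-\mathbf{EOIt}$ contains classes of each of the following kinds.

(a) A uniformly decidable class of infinite languages.

(b) A uniformly decidable, self-complementing class.

(c) A self-complementing class of infinite languages.

**Proof.** For (a) and (b), put $p_i=3i$, $v_i=3i+1$, and $z_i=3i+2$. Let $P=\{p_i\mid i\in\mathbb N\}$, $P_n=\{p_i\mid i<n\}$, $Z=\{z_i\mid i\in\mathbb N\}$, and $B_n=P_n\cup\{v_n\}$. In each part, $(\mathcal M,X)$ denotes a supposed **EOIt**-learner.

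(a) Take the languages $Z$, $Z\cup P$, and $Z\cup B_n$ for all $n$. An **InjIt**-learner starts at $Z$. It moves from $Z$ to $Z\cup P$ on any $p_i$, moves to $Z\cup B_n$ on $v_n$, and otherwise keeps its hypothesis.

Choose $\sigma\in\mathrm{Seq}(Z)$ with $\mathcal M_X^*(\sigma)=Z$. Since $\sigma$ extends to a text for $Z\cup P$, there is a $\tau\in\mathrm{Seq}(Z\cup P)$ with $\mathcal M_Z^*(\tau)=Z\cup P$. For large $n$, we have $\tau\in\mathrm{Seq}(Z\cup B_n)$. Monotonicity and Lemma 3 give

$$Z\cup P=\mathcal M_Z^*(\tau)\subseteq\mathcal M_{Z\cup B_n}^*(\tau)=Z\cup B_n,$$

which is false.

(b) Take $P$, all $B_n$, and all languages

$$T_k=P_{k+1}\cup\{z_k\},\qquad T_{k,n}=P_k\cup\{z_k,v_n\}\quad(k<n).$$

This class is uniformly decidable. The map $L\mapsto L-P$ is 1-1 on it, and its range is closed under subsets. An **InjIt**-learner can therefore always conjecture the member whose part outside $P$ consists of the elements outside $P$ read so far.

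No member of the class is included in another. Let $\Gamma(Y)$ contain $\overline L$ for each finite member $L\subseteq Y$. Let it also contain $v_n$ whenever $p_n\in Y$, and $z_k$ whenever $p_{k+1}\in Y$. On members of the class, these rules list only elements of the complement. The first rule lists the whole complement of a finite member, and the other two list $\overline P$ on $P$. So the class is self-complementing.

Choose $\sigma\in\mathrm{Seq}(P)$ with $\mathcal M_X^*(\sigma)=P$, and choose $k$ with $\sigma\in\mathrm{Seq}(P_k)$. By Lemma 3, further elements of $P$ leave the output unchanged. The text $\sigma\cdot P_{k+1}\cdot z_k\cdot\#^\infty$ thus yields an $i$ with

$$\mathcal M_P^*(z_k\cdot\#^i)=T_k.$$

Since $T_k$ is finite, continuity and monotonicity give an $n>k$ with

$$T_k\subseteq\mathcal M_{B_n}^*(z_k\cdot\#^i).\tag{6}$$

Likewise, the text $\sigma\cdot P_n\cdot v_n\cdot\#^\infty$ yields an $r$ with $\mathcal M_P^*(v_n\cdot\#^r)=B_n$. Now

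$$\sigma\cdot P_k\cdot v_n\cdot\#^r\cdot z_k\cdot\#^\infty$$

is a text for $T_{k,n}$. By (6), monotonicity, and $\mathcal M(T_k,\#)=T_k$, almost all outputs on it include $T_k$. But $p_k\in T_k-T_{k,n}$, a contradiction.

(c) We use a self-describing class of a familiar kind. Take the graphs $\{\langle a,f(a)\rangle\mid a\in\mathbb N\}$ of all total $f$ such that $f$ has a largest odd value $2e+1$, and $f=\varphi_e$. These languages are infinite. The class is self-complementing via

$$\Gamma(Y)=\{\langle a,b\rangle\mid(\exists b'\ne b)[\langle a,b'\rangle\in Y]\}.$$

An iterative learner can keep the largest odd value $2e+1$ seen and conjecture the graph of $\varphi_e$. Its limit does not depend on the text, so the class is in **InjIt** by [JMZ13, Theorem 15].

Every finite function extends to a member of the class. Indeed, by the recursion theorem there are arbitrarily large $e$ such that $\varphi_e$ extends the given function and has value $2e+1$ elsewhere. Consequently, if $D$ is the graph of a finite function, then the intersection of all members including $D$ is $D$. By monotonicity and Lemma 3, for every such $D$,

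$$Y\cup\{x\}\subseteq D\ \Rightarrow\ \mathcal M(Y,x)\subseteq D.\tag{7}$$

It follows that, whenever $\sigma$ lists the graph of a finite function,

$$\mathcal M_X^*(\sigma)\not\subseteq\mathrm{content}(\sigma).\tag{8}$$

Otherwise, extend $\sigma$ without pauses to a text for a member. By (7), all later outputs would be finite.

Given $e$, define sequences $\sigma_n$, each listing a function on an initial segment of $\mathbb N$. Let $\sigma_0$ list only $\langle0,2e+1\rangle$. Given $\sigma_n$, search for

$$\langle a,b\rangle\in\mathcal M_X^*(\sigma_n)-\mathrm{content}(\sigma_n).$$

The search succeeds by (8). Properly extend $\sigma_n$ to a sequence $\sigma_{n+1}$ whose domain contains $a$, using only even values different from $b$ at the new arguments.

The union is a total function $f_e$, computable uniformly in $e$. By the recursion theorem, $f_e=\varphi_e$ for some $e$. The graph of this function is in the class. On the text $\bigcup_n\sigma_n$, however, each output $\mathcal M_X^*(\sigma_n)$ contains a pair outside that graph, a contradiction. □ (**Theorem 10**)

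## 6. Conclusion

Removing hypotheses does not stop an iterative learner from recording its input, since an enumeration operator can write the record into the set that it conjectures. Replacing all such learners by conventional iterative learners requires exactly $K'$, already on uniformly decidable classes (Corollary 5). Replacing extensional learners by injective ones requires exactly $K$ on uniformly decidable classes, and no single oracle suffices in general (Theorem 6). The construction in Theorem 9 stores input, counters, and waiting times without any syntax. This suggests that a definition of *coding trick* should take account of which languages are conjectured along the way.

We leave one question open. Among uniformly decidable, self-complementing classes of infinite languages, our results give

$$\mathbf{ExtIt}\subsetneq\mathbf{EOIt}\subseteq\mathbf{InjIt}[K'].$$

Is there a natural model with hypotheses that captures **EOIt** exactly on these classes?
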